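\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{oracle}{Oracle}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SA}{|\mathcal{S}||\mathcal{A}|}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\Qr}{Q^{\mathrm{ref}}}
\newcommand{\Nup}{N_{\mathrm{up}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hold}{\mathsf{hold}}
\newcommand{\norm}[1]{\Vert #1\Vert_\infty}

\title{A Note on Experience Replay for Target Q-learning:\\ Shuffling, Prioritizing and Sorting}
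\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning is usually trained from a replay buffer, and it has been unclear how much the rule that selects stored transitions can improve its convergence rate. We answer this question for tabular MDPs with effective horizon $H=1/(1-\gamma)$ and $\ell_\infty$ accuracy $\eps$. The best sweeps whose order ignores the data, a class that includes random reshuffling, need $\tT(\SA H^4\eps^{-2})$ updates. No choice of step sizes, target schedule or iterate averaging improves on this. The best importance-weighted prioritized replay needs $\tT(\SA\min\{|\cS|^2,H\}H^3\eps^{-2})$ updates. Thus priorities save a factor $H$ on small state spaces, and nothing in the worst case once $|\cS|\ge\sqrt H$. Sweeping through a \emph{sorted} buffer under a frozen target needs only $\tO(\SA H^3\eps^{-1})$ updates. With this order, the unmodified Q-learning update is minimax optimal, up to logarithms, in both samples and running time.
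\end{abstract}

\section{Introduction}

Experience replay \citep{lin} and the target network are the two devices with which DQN \citep{mnih} stabilizes Q-learning. Once transitions are stored, one must decide which of them to replay. DQN samples uniformly. Prioritized experience replay \citep{schaul} favors transitions with a large temporal-difference (TD) error and compensates with importance weights. Random reshuffling of the buffer has also been proposed \citep{fujita}. Both alternatives improve on uniform sampling in experiments.

The theory of these choices is less developed. Finite-time bounds are available for uniform replay \citep{szlak,lim} and for orders designed to remove Markovian correlation \citep{agarwal,nakul}. Prioritization has been interpreted as a change of loss function \citep{fujimoto,pan} and as importance sampling \citep{lahire}. The analysis of reshuffling in \citep{fujita} concerns how often each transition is used. To our knowledge, it has remained open whether shuffling, prioritizing, or any other selection rule improves the rate of Q-learning on independent data.

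There is a definite gap to close. Per state-action pair, Q-learning on fresh samples takes $\tT(H^4\eps^{-2})$ updates \citep{li2024}, although $\tT(H^3\eps^{-2})$ samples determine $Q^\star$ to accuracy $\eps$ \citep{azar}. Variance-reduced methods close this gap by changing the update \citep{sidford,wainwright}. We keep the update and vary the replay rule.

Our starting point is the note of Li, Xu and Yu \citep{lixuyu}. They use the fact that a frozen target turns the inner loop into an averaging problem, and they improve the $\ell_\infty$ guarantee by sweeping through state-action pairs instead of drawing them at random. We apply this idea to the \emph{outcomes} stored for each pair. Table~\ref{tab} summarizes the results.

First, we study \textbf{oblivious replay}, in which the order does not depend on the stored outcomes. We prove that $\Omega(H^4\eps^{-2})$ sweeps are necessary. The closest result is the lower bound of \citep{li2024}, from which we take the idea of accumulating the overestimation bias of the maximum. That bound concerns fresh samples, no target network, and rescaled linear or constant step sizes. Ours allows arbitrary reuse of samples, step sizes, target schedules and averaging.

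Second, we determine the worst-case complexity of \textbf{prioritized replay}. Priorities replace the standard deviation of the TD error by its mean absolute value. We show that the discounted sum of the latter is $O(\min\{|\cS|H,H^{3/2}\})$, which yields the upper bound. The matching lower bound holds for all adaptive priorities, including those that compare different state-action pairs.

Finally, we introduce \textbf{sorted replay}. It sorts the outcomes of each pair by signed TD error and walks through their quantiles while the target is frozen. Individual updates are biased, but a completed sweep is not, and this allows the method to pass both lower bounds.

\begin{table}[t]
\centering
\caption{Worst-case cost per state-action pair of estimating $Q^\star$ to small accuracy $\eps$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
Algorithm/Lower Bound & Samples & Updates\\ \hline
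Q-learning, fresh samples \citep{li2024} & $\tT(H^4\eps^{-2})$ & $\tT(H^4\eps^{-2})$\\
Target Q-learning, fresh samples \citep{lixuyu} & $\tO(H^4\eps^{-2})$ & $\tO(H^4\eps^{-2})$\\ \hline
Oblivious replay (Theorem~\ref{thm:obl}) & $\tO(H^3\eps^{-2})$ & $\tT(H^4\eps^{-2})$\\
Prioritized replay (Theorems~\ref{thm:pri} and \ref{thm:prilow}) & $\tO(H^3\eps^{-2})$ & $\tT(\min\{|\cS|^2,H\}H^3\eps^{-2})$\\
Sorted replay (Theorem~\ref{thm:sort}) & $\tO(H^3\eps^{-2})$ & $\tO(H^3\eps^{-1})$\\ \hline
Lower bound \citep{azar} & $\Omega(H^3\eps^{-2})$ & ---
\end{tabular}
\end{table}

\section{Preliminary}

Let $\cM=(\cS,\cA,P,r,\gamma)$ be a finite Markov decision process with known rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. We write $z=(s,a)$ for a state-action pair and allow an absorbing state to have a single action. For a table $Q$, let $V(s)=\max_aQ(s,a)$, with the same subscripts and superscripts. The optimal table $Q^\star$ is the unique solution of $Q=r+\gamma PV$, and its entries lie in $[0,H]$.

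We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Inequalities between tables are entrywise. The letters $c,C$ denote positive absolute constants whose values may vary. The symbols $\tO$ and $\tT$ hide logarithms of $\SA$, $H$ and $1/\eps$.

\section{Algorithms and Main Results}

All methods below receive their data in the following form.

\begin{oracle}[Replay Buffer]
For every pair $z$, the buffer holds $n$ next states $s'_{z,1},\dots,s'_{z,n}$ drawn from $P(\cdot|z)$. All draws are independent.
\end{oracle}

The buffer defines an empirical MDP $\widehat\cM$ with kernel $\hP$, Bellman operator $\hT Q=r+\gamma\hP V$, and optimal table $\hQ$.

A \emph{schedule} consists of deterministic step sizes $\eta_1,\dots,\eta_N\in[0,1]$ and a deterministic set of target refresh times that contains $0$ and $N$. Let $\tau(j)$ be the last refresh time strictly before $j$. Starting from $Q^{(0)}=0$, step $j$ computes
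\begin{equation}\label{eq:update}
\begin{aligned}
Q^{(j)}(z)&=Q^{(j-1)}(z)+\eta_jW_j(z)\,\delta_j(z,I_j(z)),\\
\delta_j(z,i)&=r(z)+\gamma V^{(\tau(j))}(s'_{z,i})-Q^{(j-1)}(z).
\end{aligned}
\end{equation}
A \emph{replay rule} chooses the indices $I_j(z)$ and the weights $W_j(z)$. Each nonzero weight counts as one \emph{update}. Q-learning without a target network is the case $\tau(j)=j-1$.

\subsection{Oblivious Replay}

A rule is \emph{oblivious} if all weights equal one and the array $(I_j(z))_{j,z}$ is independent of the buffer. Each step is then a sweep over all pairs, as in \citep{lixuyu}. The outcomes of each pair may be sampled uniformly, reshuffled, shuffled once, cycled or reversed. Fresh sampling is the case $n\ge N$ and $I_j(z)=j$.

\begin{thm}[Lower Bound for Oblivious Replay]\label{thm:obl}
Let $H\ge128$, $|\cS|\ge3$ and $|\cA|\ge2$. There is an MDP on which, for every $n$, every schedule, every oblivious rule and every deterministic convex combination $\overline Q$ of $Q^{(0)},\dots,Q^{(N)}$,
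\[
\E\norm{\overline Q-Q^\star}\ge c\min\{1,H^2/\sqrt N\}.
\]
Hence expected error $\eps<c$ requires $N=\Omega(H^4\eps^{-2})$ sweeps.
\end{thm}

\begin{rem}
Cycling through the buffer with one target refresh per pass attains this bound up to logarithms; see the comment after Lemma~\ref{lem:outer}. The theorem also shows that Polyak--Ruppert averaging does not make Q-learning minimax optimal over all MDPs. The efficiency results of \citep{lixiang} assume a gap-type regularity condition, whereas our instance has tied actions.
\end{rem}

\subsection{Prioritized Replay}

A rule is \emph{prioritized} if it has one of the following two forms. In both, $\mu_j$ is strictly positive and may depend arbitrarily on the buffer and on the past.
\begin{itemize}
\item \emph{Sweep form.} Independently for each $z$, draw $I_j(z)\sim\mu_j(\cdot|z)$ and set $W_j(z)=1/(n\mu_j(I_j(z)|z))$.
\item \emph{Pooled form.} Draw one transition $(z,i)\sim\mu_j$ from the whole buffer. Set $I_j(z)=i$ and $W_j(z)=1/(n\mu_j(z,i))$, and give all other pairs weight zero.
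\end{itemize}
The pooled form includes the method of \citep{schaul} with batch size one and full, unnormalized importance correction. Its priorities may be proportional or rank-based, and fresh or stale.

Algorithm~\ref{alg} with option P has the sweep form. It mixes uniform and proportional sampling, a standard safeguard in importance sampling \citep{hesterberg,needell}. Option S is discussed in the next subsection.

\begin{algorithm}[t]
\caption{Target Q-learning with Prioritized (P) or Sorted (S) Replay}\label{alg}
\begin{algorithmic}[1]
\Require the buffer, outer loop length $K$, inner loop length $T$, and $Q_0=0$.
\For{$k=0,\dots,K-1$}
\If{$\lceil5H\rceil$ divides $k$} \Comment{scoring pass}
\State set $\Qr=Q_k$ and $\delta_{z,i}=r(z)+\gamma V_k(s'_{z,i})-Q_k(z)$ for all $z,i$.
\State (P) set $\mu(i|z)=\frac1{2n}+\frac{|\delta_{z,i}|}{2\sum_l|\delta_{z,l}|}$, or $\mu(i|z)=\frac1n$ if the sum is zero.
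\State (S) reorder the outcomes of each $z$ so that $\delta_{z,1}\le\dots\le\delta_{z,n}$.
\EndIf
\State set $Q_{k,0}=Q_k$.
\For{$t=0,\dots,T-1$ and each pair $z$, with fresh randomness}
\State (P) draw $i\sim\mu(\cdot|z)$ and set $W=1/(n\mu(i|z))$.
\State (S) draw $u$ uniformly from $(t/T,(t+1)/T]$ and set $i=\lceil nu\rceil$, $W=1$.
\State $Q_{k,t+1}(z)=Q_{k,t}(z)+\frac{W}{t+2}\big(r(z)+\gamma V_k(s'_{z,i})-Q_{k,t}(z)\big)$.
\EndFor
\State set $Q_{k+1}=Q_{k,T}$.
\EndFor
\Ensure $Q_K$.
\end{algorithmic}
\end{algorithm}

The analysis of option P rests on the total absolute TD error
\[
\Lambda(\cM)=\max_{\pi,z_0}\E^\pi\sum_{t\ge0}\gamma^t\bar\delta_\cM(z_t),\qquad
\bar\delta_\cM(z)=\E_{s'\sim P(\cdot|z)}\big|r(z)+\gamma V^\star(s')-Q^\star(z)\big|.
\]

\begin{lem}[Total Absolute TD Error]\label{lem:lambda}
Every MDP satisfies $\Lambda(\cM)\le\Lambda:=\min\{8|\cS|H,\,2H^{3/2}\}$.
\end{lem}

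The second bound is a form of the total variance argument of \citep{azar}. The first uses the fact that $V^\star$ takes at most $|\cS|$ values, and it is the source of the speedup.

\begin{thm}[Update Complexity of Algorithm~\ref{alg} with Option P]\label{thm:pri}
Let $\eps\in(0,1]$ and
\begin{equation}\label{eq:param}
n=\Big\lceil\frac{CH^3}{\eps^2}\log\frac{2\SA H}{\eps}\Big\rceil,\qquad K=\lceil5H\rceil\Big\lceil\log_2\frac{4H}\eps\Big\rceil .
\end{equation}
For a suitable $T=\tO(\Lambda^2\eps^{-2})$, option P achieves $\E\norm{Q_K-Q^\star}\le\eps$ on every MDP. The number of updates is
\[
\SA KT=\tO\left(\frac{\SA\min\{|\cS|^2,H\}H^3}{\eps^2}\right).
\]
\end{thm}

The factor $\min\{|\cS|^2,H\}$ cannot be removed by better priorities.

\begin{thm}[Lower Bound for Prioritized Replay]\label{thm:prilow}
Let $H\ge C$ and $|\cS|,|\cA|\ge3$. There is an MDP on which, for every $n$, every schedule with $\eta_j\le1/2$, and every prioritized rule making $\Nup$ updates,
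\[
\E\norm{Q^{(N)}-Q^\star}\ge c\min\left\{1,\sqrt{\frac{\SA\min\{|\cS|^2,H\}H^3}{\Nup}}\right\}-\sqrt{\frac{H^3\log(\SA)}{n}}.
\]
In particular, if $\eps<c/2$ and $n\ge H^3\eps^{-2}\log(\SA)$, expected error $\eps$ requires $\Nup=\Omega(\SA\min\{|\cS|^2,H\}H^3\eps^{-2})$.
\end{thm}

\begin{rem}
The condition on $n$ is within a logarithm of what any method needs \citep{azar}. The theorem concerns the expected error of the last iterate. It does not address data-dependent step sizes, correlated mini-batches, or partial importance correction, which in general changes the fixed point \citep{fujimoto}.
\end{rem}

\subsection{Sorted Replay}

A prioritized rule makes each single update unbiased. Its errors therefore form a martingale, and positive and negative TD errors cancel only by chance. Option S takes one outcome from each quantile range, so that they cancel by construction.

\begin{thm}[Update Complexity of Algorithm~\ref{alg} with Option S]\label{thm:sort}
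Let $\eps\in(0,1]$, take $n$ and $K$ as in \eqref{eq:param}, and let $T=\lceil512H^2\eps^{-1}\log(8\SA HK/\eps)\rceil$. Option S achieves $\E\norm{Q_K-Q^\star}\le\eps$ on every MDP. The number of updates is
\[
\SA KT=\tO\left(\frac{\SA H^3}{\eps}\right).
\]
The number of samples and the running time, including scoring and sorting, are $\tO(\SA H^3\eps^{-2})$.
\end{thm}

\begin{rem}
Halfway through an inner loop, the online table has seen only the lower half of the outcomes and is strongly biased. This does no harm because the target is frozen until the sweep is complete.

Several ingredients have earlier sources. Stratifying after sorting is used in particle filtering and simulation \citep{kitagawa,lecuyer}. Stratified and data-dependent orders have been studied for stochastic gradient descent \citep{zhao,lu}. Halving the error in stages around a reference table comes from \citep{sidford,wainwright}. Those methods reach the same total cost with a control variate. In option S, the reference table affects only which transition is replayed.
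\end{rem}

\section{Conclusion}

The replay rule changes the polynomial rate of tabular Q-learning. Shuffling gives no worst-case gain, prioritizing gains a factor of order $\max\{1,H/|\cS|^2\}$, and a sorted sweep under a frozen target brings the total cost down to the minimax sample size. We do not claim that the update count of the sorted sweep is itself optimal. Extending it to function approximation, where stored transitions rarely share a state-action pair, remains open.

\begin{thebibliography}{99}\small
\bibitem{agarwal} N. Agarwal, S. Chaudhuri, P. Jain, D. Nagaraj, P. Netrapalli. Online target Q-learning with reverse experience replay: Efficiently finding the optimal policy for linear MDPs. \emph{ICLR}, 2022.
\bibitem{azar} M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3), 2013.
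\bibitem{fujimoto} S. Fujimoto, D. Meger, D. Precup. An equivalence between loss functions and non-uniform sampling in experience replay. \emph{NeurIPS}, 2020.
\bibitem{fujita} Y. Fujita. Experience replay with random reshuffling. arXiv:2503.02269, 2025.
\bibitem{hesterberg} T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37(2), 1995.
\bibitem{kitagawa} G. Kitagawa. Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. \emph{J. Comput. Graph. Statist.}, 5(1), 1996.
\bibitem{lahire} T. Lahire, M. Geist, E. Rachelson. Large batch experience replay. \emph{ICML}, 2022.
\bibitem{lecuyer} P. L'Ecuyer, C. L\'ecot, B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. \emph{Operations Research}, 56(4), 2008.
\bibitem{li2024} G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Operations Research}, 72(1), 2024.
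\bibitem{lixiang} X. Li, W. Yang, J. Liang, Z. Zhang, M. I. Jordan. A statistical analysis of Polyak--Ruppert averaged Q-learning. \emph{AISTATS}, 2023.
\bibitem{lixuyu} Z. Li, T. Xu, Y. Yu. A note on target Q-learning for solving finite MDPs with a generative oracle. arXiv:2203.11489, 2022.
\bibitem{lim} H.-D. Lim, D. Lee. Finite-time analysis of temporal difference learning with experience replay. \emph{TMLR}, 2024.
\bibitem{lin} L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. \emph{Machine Learning}, 8, 1992.
\bibitem{lu} Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. \emph{NeurIPS}, 2022.
\bibitem{mnih} V. Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature}, 518, 2015.
\bibitem{nakul} M. Nakul, T. Li, A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.
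\bibitem{needell} D. Needell, N. Srebro, R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Mathematical Programming}, 155, 2016.
\bibitem{pan} Y. Pan et al. Understanding and mitigating the limitations of prioritized experience replay. \emph{UAI}, 2022.
\bibitem{schaul} T. Schaul, J. Quan, I. Antonoglou, D. Silver. Prioritized experience replay. \emph{ICLR}, 2016.
\bibitem{sidford} A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{szlak} L. Szlak, O. Shamir. Convergence results for Q-learning with experience replay. arXiv:2112.04213, 2021.
\bibitem{wainwright} M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
\bibitem{zhao} P. Zhao, T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.
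\end{thebibliography}

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:obl}}\label{sec:obl}

We first set up the instance and a lemma on schedules. Both are used again for Theorem~\ref{thm:prilow}.

\paragraph{The instance.} For an integer $2\le m\le\sqrt H$, let $q=m^2/(16H)$. The MDP $\cM_m$ has states $0,\dots,m$, and every action at $x$ has reward $r(x)=x/m$. The action $\hold$ stays at $x$, and it is the only action at $0$ and $m$. At an interior state, every other action is a \emph{bet}: it moves to each of $x\pm1$ with probability $q/2$ and otherwise stays. Since the reward is linear in $x$, we have $Q^\star(x,a)=r(x)H$.

\paragraph{The noiseless iterate.} Let $h_0=0$ and $h_j=h_{j-1}+\eta_j\rho_j$, where $\rho_j=1+\gamma h_{\tau(j)}-h_{j-1}$. If $\rho_1,\dots,\rho_j\ge0$, then $h_j\le1+\gamma h_{\tau(j)}\le1+\gamma h_{\tau(j+1)}$, so $\rho_{j+1}\ge0$. Hence $h$ is nondecreasing and $\rho_j\in[0,1]$. The remaining error $g_j=H-h_j$ is nonincreasing and satisfies
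\begin{equation}\label{eq:grec}
g_j=(1-\eta_j)g_{j-1}+\eta_j\gamma g_{\tau(j)}>0 .
\end{equation}
Define $\Delta_t(x,a)=Q^{(t)}(x,a)-r(x)h_t$ and $U_t(x)=\max_a\Delta_t(x,a)$. At step $j$, a stored transition from $(x,a)$ to $y$ has TD error
\begin{equation}\label{eq:td}
r(x)\rho_j+\gamma h_{\tau(j)}\frac{y-x}m+\gamma U_{\tau(j)}(y)-\Delta_{j-1}(x,a).
\end{equation}

\paragraph{A backward chain.} Put $\eta_0=1$, $\tau(0)=0$ and $w_{t,j}=\eta_j\prod_{l=j+1}^t(1-\eta_l)$ for $0\le j\le t$. These weights sum to one, and \eqref{eq:grec} gives
\begin{equation}\label{eq:g}
g_t\ge\gamma\sum_{j=0}^tw_{t,j}g_{\tau(j)}.
\end{equation}
Unless indicated otherwise, $\sum_j$ runs over $1\le j\le t$. Start from $t_0=N$, draw $j_i$ from $(w_{t_i,j})_{j\ge0}$, and set $t_{i+1}=\tau(j_i)$. This auxiliary chain is independent of the buffer and the algorithm. We write $\mathsf E$ for its expectation. Let
\[
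L=\lfloor H/2\rfloor,\qquad B=\lceil32N/L\rceil,\qquad
J_t=\{j:\ (t-B)^+<j\le t,\ g_{\tau(j)}\le64g_N\}.
\]
Note that $\gamma^L\ge1/2$. Call $t$ \emph{regular} if $\sum_{j\in J_t}w_{t,j}\ge3/4$.

\begin{lem}[Regular Times]\label{lem:chain}
Suppose $H\ge128$ and $g_N\le1$. Then $B\le33N/L$, $h_{\tau(j)}\ge H/2$ for $j\in J_t$, and $\mathsf Eg_{t_i}\le2g_N$ for $i\le L$. The expected number of $i<L$ for which $t_i$ is regular is at least $3L/4$.
\end{lem}

\begin{proof}
Since $\rho_j\le1$, we have $N\ge h_N\ge L$, which bounds $B$. For $j\in J_t$ we have $h_{\tau(j)}\ge H-64\ge H/2$. Iterating \eqref{eq:g} gives the third claim.

If $j_i\notin J_{t_i}$, then $g_{t_{i+1}}>64g_N$ (which includes the case $j_i=0$) or $t_i-t_{i+1}\ge B$. The first event has probability at most $1/32$. The second happens at most $N/B\le L/32$ times. So the expected number of $i<L$ with $j_i\notin J_{t_i}$ is at most $L/16$. At an irregular time this event has conditional probability above $1/4$. The expected number of irregular times is therefore at most $L/4$.
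\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Use $\cM_2$ with one bet, so $q=1/(4H)$. Additional absorbing states and copies of $\hold$ do not affect the argument. Condition on the replay indices, and write $I_j$ for those of the bet. Let $X_i\in\{-1,0,1\}$ be the displacement in its $i$-th stored transition. The $X_i$ are i.i.d.\ and symmetric, with $\E|X_i|=q$.

At the two endpoints $\Delta_t=0$. Writing $U_t=U_t(1)$, we get from \eqref{eq:td}
\[
\Delta_t(1,\hold)=\gamma\sum_jw_{t,j}U_{\tau(j)},\qquad
\Delta_t(1,\mathsf{bet})=\gamma\sum_jw_{t,j}(1-|X_{I_j}|)U_{\tau(j)}+Z_t,
\]
where $Z_t=\frac\gamma2\sum_jw_{t,j}h_{\tau(j)}X_{I_j}$. By induction $U_t\ge0$, and therefore
\begin{equation}\label{eq:two}
U_t\ge\gamma\sum_jw_{t,j}U_{\tau(j)},\qquad
U_t\ge\gamma\sum_jw_{t,j}(1-|X_{I_j}|)U_{\tau(j)}+Z_t^+ .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
g_N+\E U_N\ge c\min\{1,H^2/\sqrt N\}.
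\end{equation}
We may assume $g_N\le1$.

\emph{Step 1: the gain at a regular time.} Fix a regular $t$. Put $a_i=\sum_{j\in J_t:I_j=i}w_{t,j}$ and $\Sigma_t=(\sum_ia_i^2|X_i|)^{1/2}$. At most $B$ of the $a_i$ are nonzero, and their sum lies in $[3/4,1]$. Given $\mathcal G=\sigma(|X_1|,\dots,|X_n|)$, the nonzero $X_i$ are independent uniform signs. The coefficient of $X_i$ in $Z_t$ is at least $\gamma Ha_i/4$. Khintchine's inequality, with constant $1/\sqrt3$, gives
\begin{equation}\label{eq:khin}
\E[Z_t^+\mid\mathcal G]=\tfrac12\E[|Z_t|\mid\mathcal G]\ge H\Sigma_t/16 .
\end{equation}
Call $i$ heavy if $a_i>q/128$. Call the regular time $t$ \emph{concentrated} if the heavy indices have total weight at least $1/4$, and \emph{diffuse} otherwise.

Suppose $t$ is concentrated. Let $R$ count the heavy indices with $|X_i|=1$. There are at most $128/q$ heavy indices, so $\E[R\mid|X_i|=1]\le129$ for heavy $i$. By the Cauchy--Schwarz and Jensen inequalities,
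\[
\E\Sigma_t\ge\sum_{i\text{ heavy}}a_i\,q\,\E\big[R^{-1/2}\,\big|\,|X_i|=1\big]\ge q/48.
\]
Thus $\E U_t\ge\E Z_t^+\ge Hq/768=1/3072$.

Suppose $t$ is diffuse. The indices that are not heavy have total weight $A\ge1/2$. The sum $\sum a_i|X_i|$ over them has mean $qA$ and variance at most $q^2A/128$. By Chebyshev's inequality, it is at least $q/4$ with probability at least $15/16$. By Markov's inequality, at most $16qB$ of its terms are nonzero, also with probability at least $15/16$. Cauchy--Schwarz now yields
\begin{equation}\label{eq:diffuse}
\PP\big(\Sigma_t\ge\tfrac1{16}\sqrt{q/B}\big)\ge7/8 .
\end{equation}

\emph{Step 2: accumulation.} If the expected number of concentrated times among $t_0,\dots,t_{L-1}$ is at least $L/4$, the first inequality in \eqref{eq:two} gives
\[
\E U_N\ge\frac1L\sum_{i<L}\gamma^i\,\mathsf E\,\E U_{t_i}\ge c.
\]
Otherwise, by Lemma~\ref{lem:chain}, the expected number of diffuse times is at least $L/2$. Set $X_{I_0}=0$ and iterate the second inequality in \eqref{eq:two}:
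\[
U_N\ge\mathsf E\sum_{i<L}\gamma^iZ_{t_i}^+\prod_{l<i}(1-|X_{I_{j_l}}|).
\]
For a fixed path of the chain, the product is $\mathcal G$-measurable and equals one with probability at least $1-qL\ge7/8$. If $t_i$ is diffuse, this event and the event in \eqref{eq:diffuse} hold together with probability at least $3/4$. By \eqref{eq:khin},
\[
\E U_N\ge cLH\sqrt{q/B}\ge cH^2/\sqrt N.
\]
This proves \eqref{eq:claim}.

\emph{Step 3: the output.} A truncated schedule is again a schedule, and $g_0=H$. Hence $g_t+\E U_t$ is at least the right side of \eqref{eq:claim} for every $t\le N$. By \eqref{eq:g} and $U_0=0$,
\[
g_t+\E\Delta_t(1,\hold)\ge\gamma\sum_{j=0}^tw_{t,j}\big(g_{\tau(j)}+\E U_{\tau(j)}\big)\ge c\min\{1,H^2/\sqrt N\}.
\]
Let $\overline Q=\sum_t\alpha_tQ^{(t)}$ and $e=\norm{\overline Q-Q^\star}$. The error at state $2$ shows that $\sum_t\alpha_tg_t\le e$. The error at $(1,\hold)$ then shows that $\sum_t\alpha_t\Delta_t(1,\hold)\le3e/2$. Averaging the last display with the weights $\alpha_t$ completes the proof.
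\end{proof}

\subsection{Proof of Theorem~\ref{thm:pri}}\label{sec:pri}

Under either option $W\le2$, so each update is a convex combination and all iterates lie in $[0,H]$. Let $\theta=T/(T+1)$, and define $E_k$, $e_k$ and $\iota$ by
\begin{gather*}
Q_{k+1}=(1-\theta)Q_k+\theta(\hT Q_k+E_k),\\
e_k=\norm{Q_k-\hQ}+\norm{\Qr-\hQ},\qquad \iota=\log(8\SA HK/\eps).
\end{gather*}
Here $\Qr$ is the reference table in use during iteration $k$.

\begin{lem}[Outer Loop]\label{lem:outer}
Take $n,K$ as in \eqref{eq:param}. Suppose that for every buffer there is a table $f\ge0$ with the following properties.
\begin{enumerate}
\item The optimal table $F$ of $\widehat\cM$ with reward $f$ satisfies $\norm F\le\eps/32$.
\item For each $k$ and $z$, the bound $|E_k(z)|\le f(z)+e_k/(16H)$ fails with conditional probability at most $2e^{-\iota}$.
\end{enumerate}
Then $\E\norm{Q_K-Q^\star}\le\eps$.
\end{lem}

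\begin{proof}
All the bounds in property 2 hold with probability at least $1-\eps/(4H)$. Work on this event. Suppose that $\norm{\Qr-\hQ}\le b$ at a scoring pass, where $b\ge\eps/4$. Let $\rho=1-\theta/H$. We show by induction that $l\le\lceil5H\rceil$ iterations later,
\[
|Q_k-\hQ|\le F+c_l,\qquad c_l=(\rho^l+1/4)b .
\]
This is clear for $l=0$. If it holds at $l<\lceil5H\rceil$, then $e_k\le4b$, so $|E_k|\le f+b/(4H)$. The Bellman equation for $F$ gives $|\hT Q_k-\hQ|\le F-f+\gamma c_l$. Therefore
\[
|Q_{k+1}-\hQ|\le F+\rho c_l+\theta b/(4H)=F+c_{l+1}.
\]
Since $\theta\ge1/2$, we have $\rho^{\lceil5H\rceil}\le1/8$. Also $\norm F\le b/8$, so the stage ends with error at most $b/2$.

Starting from $b=H$, we obtain $\norm{Q_K-\hQ}\le\eps/4$. By Lemma~\ref{lem:azar}, $\norm{\hQ-Q^\star}\le\eps/4$ with probability at least $1-\eps/(4H)$. On the two failure events the error is at most $H$, and the claim follows.
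\end{proof}

If $T=n$ and each inner loop replays every outcome once with weight one, then $E_k=0$. The lemma thus gives the upper bound $Kn=\tO(H^4\eps^{-2})$ for oblivious replay.

\begin{proof}[Proof of Theorem~\ref{thm:pri}]
Fix $k$ and $z$, and condition on the buffer and all earlier iterations. Write
\[
y_i=r(z)+\gamma V_k(s'_{z,i}),\qquad \bar y=\hT Q_k(z),\qquad q_t=Q_{k,t}(z),\qquad W_i=\frac1{n\mu(i|z)}.
\]
Let $\delta_i^\star=r(z)+\gamma\widehat V(s'_{z,i})-\hQ(z)$. Then
\[
|y_i-\bar y-\delta_i^\star|\le2\norm{Q_k-\hQ},\qquad|\delta_{z,i}-\delta_i^\star|\le2\norm{\Qr-\hQ}.
\]
The definition of $\mu$ gives $W_i\le2$ and $W_i|\delta_{z,i}|\le\frac2n\sum_l|\delta_{z,l}|$. Consequently
\[
W_i|y_i-\bar y|\le R:=2\bar\delta_{\widehat\cM}(z)+8e_k\qquad\text{for all }i .
\]
If index $i$ is drawn at time $t$, then
\[
q_{t+1}-\bar y=\Big(1-\frac{W_i}{t+2}\Big)(q_t-\bar y)+\frac{W_i(y_i-\bar y)}{t+2}.
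\]
As $|q_0-\bar y|\le2e_k\le R$, it follows that $|q_t-\bar y|\le R(1+\log(T+1))$ for all $t\le T$.

The update can also be written as
\[
(t+2)q_{t+1}=(t+1)q_t+\bar y+\xi_t,\qquad \xi_t=W_i(y_i-\bar y)+(W_i-1)(\bar y-q_t).
\]
Hence $E_k(z)=\frac1T\sum_{t<T}\xi_t$. The $\xi_t$ are martingale differences bounded by $R(2+\log(T+1))$. By Azuma's inequality, with probability at least $1-2e^{-\iota}$,
\[
|E_k(z)|\le\beta R,\qquad\beta=(2+\log(T+1))\sqrt{2\iota/T}.
\]
Choose $T=\tO(\Lambda^2\eps^{-2})$ so that $\beta\le\eps/(128\Lambda)$, and take $f=2\beta\bar\delta_{\widehat\cM}$. Lemma~\ref{lem:lambda}, applied to $\widehat\cM$, gives $\norm F\le2\beta\Lambda\le\eps/32$. Since $\Lambda\ge H$, we also have $8\beta\le1/(16H)$. Lemma~\ref{lem:outer} now applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prilow}}

We keep the notation of Section~\ref{sec:obl}. The idea is that, near the solution, every bet has TD errors of both signs. No choice of priorities can then suppress its noise, and the maximum over bets turns this noise into bias.

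\begin{proof}[Proof of Theorem~\ref{thm:prilow}]
Let $m=\min\{|\cS|-1,\lfloor\sqrt H\rfloor\}$. Take $\lfloor|\cS|/(m+1)\rfloor$ disjoint copies of $\cM_m$, with $|\cA|-1$ bets at each interior state. Make any remaining states absorbing with reward zero, and ignore them below. We denote a state by its position $x$ in its copy.

Let $\phi$ be the probability vector on all interior states that is proportional to $\sin(\pi x/m)$. Because $\sum_{x=1}^{m-1}\sin(\pi x/m)\ge m/2$, we have $\phi(x)\le6/|\cS|$. We also have $\phi(x)\le2\phi(x-1)$ for $x\ge2$.

\emph{Step 1: fixing the buffer.} Let $\ell=\log(\SA)$. We may assume $n\ge H^3\ell$, since otherwise the asserted bound is negative for $c\le1$. Put
\[
\zeta=2\sqrt{q\ell/n},\qquad\kappa=2H\zeta/m=\sqrt{H\ell/n}.
\]
For large $H$ we have $\zeta\le1/(64H)\le q/4$ and $48\zeta\le\kappa\le1$. Let $\hat p_\pm$ be the empirical frequencies with which a bet moves up and down. By the multiplicative Chernoff bound, all bets satisfy $|\hat p_\pm-q/2|\le\zeta$ with probability at least $1-4\SA e^{-8\ell/3}\ge1/2$.

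Fix such a buffer. All expectations are now conditional on it, and $\cF_j$ is the history through step $j$. Let $\epsilon=\E\norm{Q^{(N)}-Q^\star}$. It suffices to prove the asserted bound for $\epsilon$, and we may assume $\epsilon\le1$.

Let $Y_j(z)=W_j(z)\delta_j(z,I_j(z))$, which is zero when $z$ is not updated. In both forms of prioritized replay,
\begin{equation}\label{eq:pm}
\E[Y_j(z)^\pm\mid\cF_{j-1}]=\frac1n\sum_i\delta_j(z,i)^\pm .
\end{equation}
In particular, all iterates are integrable by induction. Put $\xi_j=Y_j-\E[Y_j\mid\cF_{j-1}]$ and $M_t=\sum_jw_{t,j}\xi_j$. By \eqref{eq:td},
\begin{equation}\label{eq:dec}
\Delta_j=(1-\eta_j)\Delta_{j-1}+\eta_j(d_j+\xi_j),\qquad\Delta_t=\sum_jw_{t,j}d_j+M_t,
\end{equation}
where $d_j(x,\hold)=\gamma U_{\tau(j)}(x)$ and, for a bet $a$,
\[
\big|d_j(x,a)-\gamma\hP U_{\tau(j)}(x,a)\big|=\gamma h_{\tau(j)}|\hat p_+-\hat p_-|/m\le\kappa .
\]

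\emph{Step 2: consequences of final accuracy.} Let $u_t(x)=\E U_t(x)$ and $D_t(x)=\Delta_t(x,\hold)$. By \eqref{eq:dec} and induction,
\begin{equation}\label{eq:hold}
u_t(x)\ge\E D_t(x)=\gamma\sum_jw_{t,j}u_{\tau(j)}(x)\ge0 .
\end{equation}
At the endpoints the first inequality is an equality, so $u_t$ vanishes there. Thus $\E Q^{(N)}(m,\hold)=h_N$, which shows that $g_N\le\epsilon\le1$. Lemma~\ref{lem:chain} applies, and $\E\norm{\Delta_N}\le2\epsilon$.

Let $t$ be a refresh time, so that $\tau(j)\ge t$ for all $j>t$. Compare \eqref{eq:dec} with \eqref{eq:grec} and use $U\ge D$. Induction on $j\ge t$ gives $\E[D_j\mid\cF_t]\ge(g_j/g_t)D_t$. Taking $j=N$, we find $\E D_t^+\le2g_t/g_N$. Since $\E D_t\ge0$ and $U_t\ge D_t$, it follows that
\begin{equation}\label{eq:neg}
\E U_t(x)^-\le2g_t/g_N\qquad\text{for every state $x$ and refresh time $t$.}
\end{equation}

\emph{Step 3: noise becomes bias.} For interior $x$, define
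\[
\widetilde Pv(x)=(1-q-2\zeta)v(x)+(q/2-\zeta)\big(v(x-1)+v(x+1)\big).
\]
For each bet, the corresponding row of $\hP-\widetilde P$ is nonnegative and has total mass $4\zeta$. Hence, for all bets $a$ at $x$,
\[
d_j(x,a)\ge\gamma\widetilde PU_{\tau(j)}(x)-4\gamma\zeta\sum_{|y-x|\le1}U_{\tau(j)}(y)^--\kappa .
\]
The right side does not depend on $a$. Let $G_t(x)=\frac12\max_{a,a'}\E|M_t(x,a)-M_t(x,a')|$, where the maximum is over bets. Two centered variables $M,M'$ satisfy $\E\max\{M,M'\}=\frac12\E|M-M'|$. Combining \eqref{eq:dec}, \eqref{eq:neg} and \eqref{eq:g}, we get
\[
u_t(x)\ge\gamma\sum_jw_{t,j}\widetilde Pu_{\tau(j)}(x)+G_t(x)-\kappa-24\zeta g_t/g_N .
\]
With zero boundary values, $\widetilde P$ is symmetric and has eigenvector $\phi$. The eigenvalue is
\[
1-q-2\zeta+(q-2\zeta)\cos\frac\pi m\ge1-\frac{q\pi^2}{2m^2}-4\zeta\ge\gamma .
\]
Put $\bar u_t=\langle\phi,u_t\rangle$ and $\overline G_t=\langle\phi,G_t\rangle$. Then
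\[
\bar u_t\ge\gamma^2\sum_jw_{t,j}\bar u_{\tau(j)}+\overline G_t-\kappa-24\zeta g_t/g_N.
\]
Iterate this $L$ times along the backward chain. Using $\gamma^{2L}\ge1/4$, $\mathsf Eg_{t_i}\le2g_N$ and $48\zeta\le\kappa$, we obtain
\begin{equation}\label{eq:acc}
2\epsilon\ge\bar u_N\ge\frac14\sum_{i<L}\mathsf E\,\overline G_{t_i}-2L\kappa .
\end{equation}

\emph{Step 4: choosing times, states and bets.} By \eqref{eq:hold}, $\mathsf E\bar u_{t_i}\le2\bar u_N\le4$ for $i\le L$. Call a refresh time $t$ \emph{good} if it is regular and $\bar u_t\le16$. By Lemma~\ref{lem:chain} and Markov's inequality, the expected number of good times among $t_0,\dots,t_{L-1}$ is at least $L/2$. Fix a good $t$. Since $J_t$ is nonempty, $g_t\le64g_N$.

The $\phi$-average of $u_t(x)+u_t(x-1)$ is at most $48$. Let $b(x)$ be the expected number of updates at state $x$ during the steps in $J_t$. Each step makes $\Nup/N$ updates, so the $\phi$-average of $b(x)$ is at most $6B\Nup/(N|\cS|)$. Hence a set of states of $\phi$-mass at least $1/2$ satisfies
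\[
u_t(x)+u_t(x-1)\le192,\qquad b(x)\le\frac{24B\Nup}{N|\cS|}.
\]
Fix such an $x$. Let $a$ be its bet with the fewest expected updates during $J_t$, and let $a'$ be another bet. Write $z=(x,a)$ and $z'=(x,a')$, and let $\mathcal C_j$ be the event that $z$ is updated at step $j$. Since $B\le33N/L$,
\begin{equation}\label{eq:count}
\sum_{j\in J_t}\PP(\mathcal C_j)\le B':=\max\Big\{1,\frac{C\Nup}{H\SA}\Big\}.
\end{equation}

\emph{Step 5: TD errors of both signs.} Let $\Pi_j=\prod_{l=j}^t(1-\eta_l)$ and $J'=\{j\in J_t:\Pi_j\ge1/8\}$. We have $w_{t,j}=\Pi_{j+1}-\Pi_j$, and $\Pi_{j+1}\le2\Pi_j$ because $\eta_j\le1/2$. The indices $j\ge1$ with $\Pi_j<1/8$ form an initial segment, so their total weight is at most $1/4$. Thus $\sum_{j\in J'}w_{t,j}\ge1/2$.

For $j\in J'$, equation \eqref{eq:dec} gives
\[
\Pi_j\Delta_{j-1}(z)=\E\Big[\Delta_t(z)-\sum_{l=j}^tw_{t,l}d_l(z)\,\Big|\,\cF_{j-1}\Big].
\]
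By \eqref{eq:neg}, $\E\Delta_t(z)^+\le u_t(x)+\E U_t(x)^-\le320$. By \eqref{eq:neg} and \eqref{eq:g}, $\sum_lw_{t,l}\E d_l(z)^-\le\kappa+2g_t/g_N\le129$. Hence $\E\Delta_{j-1}(z)^+\le8\cdot449$. Moreover $\E\Delta_{j-1}(z)\ge-\kappa$, by \eqref{eq:dec} and $u\ge0$. It follows that $\E|\Delta_{j-1}(z)|\le C$.

Define
\[
\Xi_j=|\Delta_{j-1}(z)|+U_{\tau(j)}(x-1)^++U_{\tau(j)}(x+1)^-,\qquad\cE_j=\{\Xi_j\le H/(8m)\}\in\cF_{j-1}.
\]
The preceding bound, \eqref{eq:hold} at $x-1$, and \eqref{eq:neg} give $\sum_{j\in J'}w_{t,j}\E\Xi_j\le C$. Since $H/m\ge\sqrt H$, Markov's inequality shows that, for large $H$,
\begin{equation}\label{eq:events}
\sum_{j\in J'}w_{t,j}\PP(\cE_j)\ge1/4 .
\end{equation}
On $\cE_j$, use \eqref{eq:td} with $h_{\tau(j)}\ge H/2$ and $\rho_j\in[0,1]$. For large $H$, the upward transitions of $z$ have TD error at least $H/(4m)$, and the downward ones have TD error at most $-H/(4m)$. Since $\hat p_\pm\ge q/4$, equation \eqref{eq:pm} yields
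\[
\E[Y_j(z)^\pm\mid\cF_{j-1}]\ge\nu:=\frac{qH}{16m}=\frac m{256}\qquad\text{on }\cE_j .
\]

\emph{Step 6: conclusion.} Condition on $\cF_{j-1}$, on $\mathcal C_j$, and on the index drawn for $z$. The conditional mean of $\xi_j(z')$ is then $0$ in the sweep form and $-\E[Y_j(z')\mid\cF_{j-1}]$ in the pooled form. In both cases it is $\cF_{j-1}$-measurable. By Jensen's inequality, there is an $\cF_{j-1}$-measurable number $y_0$ such that, on $\cE_j$,
\[
\E\big[|\xi_j(z)-\xi_j(z')|\mathbf 1_{\mathcal C_j}\mid\cF_{j-1}\big]\ge\E\big[|Y_j(z)-y_0|\mathbf 1_{\mathcal C_j}\mid\cF_{j-1}\big]\ge\nu .
\]
For the last inequality, note that $Y_j(z)=0$ off $\mathcal C_j$, and that $|Y-y_0|$ is at least $Y^-$ when $y_0\ge0$ and at least $Y^+$ when $y_0<0$.

Apply Lemma~\ref{lem:mart} to the martingale differences $w_{t,j}(\xi_j(z)-\xi_j(z'))$, with $J=J'$ and $\alpha_j=w_{t,j}\nu$. Its remaining hypotheses are \eqref{eq:count} and \eqref{eq:events}. We get $G_t(x)\ge cm/\sqrt{B'}$, and so $\overline G_t\ge cm/\sqrt{B'}$ at every good time. Substituting into \eqref{eq:acc},
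\[
\epsilon\ge\frac{cHm}{\sqrt{B'}}-L\kappa\ge c\min\left\{1,\,m\sqrt{\frac{\SA H^3}{\Nup}}\right\}-\sqrt{\frac{H^3\ell}n}.
\]
Since $m^2\ge\frac14\min\{|\cS|^2,H\}$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sort}}

\begin{proof}[Proof of Theorem~\ref{thm:sort}]
Use the notation of Section~\ref{sec:pri}. Fix $k$ and $z$, and condition on the buffer and all earlier iterations. Let $i_t$ be the index drawn at time $t$. These indices are independent. The update gives $(T+1)q_T=q_0+\sum_ty_{i_t}$, so $E_k(z)=\frac1T\sum_ty_{i_t}-\bar y$. This has mean zero, because
\[
\frac1T\sum_t\E y_{i_t}=\int_0^1y_{\lceil nu\rceil}\,du=\bar y .
\]

The function $u\mapsto\delta_{z,\lceil nu\rceil}$ is nondecreasing and varies by at most $H$. Its oscillations $\omega_t$ on the intervals $(t/T,(t+1)/T]$ therefore sum to at most $H$. The difference
\[
y_i-\delta_{z,i}=\Qr(z)+\gamma(V_k-V^{\mathrm{ref}})(s'_{z,i})
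\]
varies by at most $2e_k$ as $i$ varies. So $y_{i_t}$ lies in an interval of length $\omega_t+2e_k$, and these lengths have Euclidean norm at most $H+2e_k\sqrt T$. By Hoeffding's inequality, with probability at least $1-2e^{-\iota}$,
\[
|E_k(z)|\le\frac{H\sqrt\iota}T+e_k\sqrt{\frac{2\iota}T}\le\frac{\eps}{32H}+\frac{e_k}{16H}.
\]
Lemma~\ref{lem:outer} with $f\equiv\eps/(32H)$ gives the error bound.

There are $\lceil\log_2(4H/\eps)\rceil$ scoring passes, each of cost $O(\SA n\log n)$. Each outer iteration costs $O(\SA T)$, including the computation of $V_k$. This gives the running time.
\end{proof}

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
For $z=(s,a)$, let $X=V^\star(s')$ with $s'\sim P(\cdot|z)$, and let $\mu=\E X$. Then $\bar\delta_\cM(z)\le\E|X-\mu|$. Since $\gamma\mu\le V^\star(s)$ and $\mu\le H$, we have $\mu\le V^\star(s)+1$.

Let $\Phi\ge0$ be convex, nonincreasing and $\lambda$-Lipschitz on $[0,H]$. Its Jensen gap satisfies
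\[
\Gamma(z):=\E\Phi(X)-\Phi(\mu)\le\gamma\E\Phi(X)-\Phi(V^\star(s))+\lambda+\Phi(0)/H .
\]
Under any policy, the first two terms on the right telescope in a discounted sum. Hence
\begin{equation}\label{eq:gap}
\E^\pi\sum_t\gamma^t\Gamma(z_t)\le\lambda H+\Phi(0).
\end{equation}
For $\Phi(v)=(H-v)^2$, the gap is $\operatorname{Var}X$ and the right side is $3H^2$. Cauchy--Schwarz gives $\Lambda(\cM)\le\sqrt{3H^3}$.

For the other bound we may assume that $V^\star$ is not constant. Take $\Phi(v)=\sum_p(p-v)^+$, where $p$ ranges over the midpoints of consecutive distinct values of $V^\star$. The right side of \eqref{eq:gap} is at most $2|\cS|H$.

Choose consecutive values $v<v'$ with $v\le\mu\le v'$, and let $p$ be their midpoint. If $\mu\le p$, the term of $\Phi$ indexed by $p$ has Jensen gap $\E(X-p)^+$. Whenever $X>\mu$, we have $X\ge v'$ and thus $X-p\ge(X-v)/2\ge(X-\mu)/2$. All other terms have nonnegative gaps, so
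\[
\Gamma(z)\ge\tfrac12\E(X-\mu)^+=\tfrac14\E|X-\mu| .
\]
If $\mu>p$, the gap of that term is $\E(p-X)^+$, and the symmetric argument gives the same bound. Therefore $\Lambda(\cM)\le8|\cS|H$.
\end{proof}

\begin{lem}[First Moment of a Martingale]\label{lem:mart}
Let $S_l=\sum_{j\le l}X_j$, $0\le l\le t$, be a martingale for $(\cF_l)$, and let $J\subseteq\{1,\dots,t\}$. For $j\in J$, let $\alpha_j\ge0$, $\cE_j\in\cF_{j-1}$ and $\mathcal C_j\in\cF_j$ satisfy $\E[|X_j|\mathbf 1_{\mathcal C_j}\mid\cF_{j-1}]\ge\alpha_j$ on $\cE_j$. Suppose that $\nu>0$, $B'\ge1$, and
\[
\sum_{j\in J}\alpha_j\le\nu,\qquad\sum_{j\in J}\alpha_j\PP(\cE_j)\ge\nu/4,\qquad\sum_{j\in J}\PP(\mathcal C_j)\le B'.
\]
Then $\E|S_t|\ge\nu/(256\sqrt{B'})$.
\end{lem}

\begin{proof}
Let $\lambda=\nu/\sqrt{B'}$ and $\beta=1/(8\sqrt{B'})$. We may assume $\E|S_t|\le\lambda/8$. Since $|S_l|$ is a submartingale, $\PP(|S_{j-1}|>\lambda)\le1/8$. The events $\cE_j'=\cE_j\cap\{|S_{j-1}|\le\lambda\}$ therefore satisfy $\sum_{j\in J}\alpha_j\PP(\cE_j')\ge\nu/8$.

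Let $\Phi(x)=x^2/(2\lambda)$ for $|x|\le2\lambda$, and $\Phi(x)=2|x|-2\lambda$ otherwise. This function is convex and differentiable, with $|\Phi'|\le2$ and $\Phi(x)\le2|x|$. For $|x|\le\lambda$, its tangent line at $x+\beta\lambda\operatorname{sign}(y)$ gives
\[
\Phi(x+y)-\Phi(x)-\Phi'(x)y\ge\beta|y|-\beta^2\lambda/2 .
\]
The left side is nonnegative for all $x$ and $y$. Take $x=S_{j-1}$ and $y=X_j$. Use the displayed bound on $\cE_j'\cap\mathcal C_j$ for $j\in J$, and nonnegativity elsewhere. The linear terms have mean zero, so summing over $j$ gives
\[
2\E|S_t|\ge\E\Phi(S_t)\ge\frac{\beta\nu}8-\frac{B'\beta^2\lambda}2=\frac\lambda{128}.\qedhere
\]
\end{proof}

\begin{lem}[Accuracy of the Empirical MDP; Azar, Munos and Kappen \citep{azar}]\label{lem:azar}
There is an absolute constant $C$ such that, for all $\eps,p\in(0,1)$, if $n\ge CH^3\eps^{-2}\log(C\SA/p)$, then $\norm{\hQ-Q^\star}\le\eps$ with probability at least $1-p$.
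\end{lem}

\end{document}
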